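# On the Unbounded Impact of a Zero-Rate Edge on the Network Coding Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the capacity of an acyclic network of error-free bit pipes can depend on an edge of rate zero. For infinitely many $k$, we construct a network with $k$ unicast sessions and one special edge. The number of bits on this edge depends on the network but not on the block length. With the edge, every session achieves rate 1. Without it, the sum rate achievable with vanishing average error is at most $k/(\log k)^{\gamma}$, where $\gamma>0$ is an absolute but non-explicit constant. Thus no edge removal bound holds for all networks, even up to a constant factor. Yeung's entropic outer bound and the strong converse also fail by unbounded factors. The proof extracts a product of finite fields from any sequence of nearly rate-1 codes for one fixed network, derives a contradiction, and amplifies the resulting gap.

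## I. Problem Statement

Take a directed acyclic network of error-free bit pipes that carries several independent messages. Jalali, Effros and Ho [1], following [2], asked whether deleting an edge of capacity $\delta$ can cost more than $\delta$ in each rate. Such a bound would allow one to discard weak links before analyzing a network.

Much weaker statements would still serve that purpose. One might hope that the loss tends to zero with $\delta$. Failing that, one might hope that a link of negligible capacity changes the capacity by at most a universal constant factor.

In this paper, we show that both statements are false under the usual criterion of vanishing average error. We first give a fixed network in which one bit, sent once per block, enlarges the capacity region. Our main result is that the effect is unbounded. For every $K$ there is a multiple-unicast network whose sum capacity falls by a factor of at least $K$ when we delete one edge carrying a bounded number of bits.

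## II. Notation

Logarithms are to base 2, and $\mathbf 1$ is the all-ones vector. The trace from $\mathbb F_{2^n}$ to $\mathbb F_2$ is $\operatorname{Tr}$. The equation $t^2+t=r$ is solvable in $\mathbb F_{2^n}$ exactly when $\operatorname{Tr}(r)=0$. We say that $U$ *determines* $V$ if $H(V|U)=0$.

We use the strong functional representation lemma (SFRL) [17]. Any pair $(U,V)$ of finite random variables can be realized with $V$ a function of $U$ and an auxiliary variable $\Xi$ independent of $U$, so that
$$H(V|\Xi)\le I(U;V)+\log(I(U;V)+1)+4 .$$

## III. System Model

A network $\mathcal N$ is a finite directed acyclic graph, possibly with parallel edges, with edge capacities $C_e$ and $k$ sessions. Each session has its own source node, with no incoming edges, and its own terminal, with no outgoing edges. Capacities equal 1 unless stated otherwise.

In a code of block length $n$ and rate $\mathbf R$, the messages $M_s$ are independent and uniform on $\lfloor 2^{nR_s}\rfloor$ values. Edge $e$ carries one of $\lfloor2^{nC_e}\rfloor$ symbols, computed from the input of its tail. The vector $\mathbf R$ is achievable if there are arbitrarily long codes in which every terminal recovers its message with arbitrarily small average error probability. The capacity region $\mathcal R(\mathcal N)$ is the closure of the set of achievable vectors.

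We call $\mathcal N$ *solvable with $B$ bits of advice* if, for every $n$, it has a zero-error code of rate $\mathbf 1$ once all non-source nodes are told a suitable $B$-bit function of the messages.

## IV. Prior Work

The loss is at most $\delta$ for co-located sources, linear codes, demands with tight cut-set bounds, and certain special topologies [1], [2]. Further classes of codes are treated in [3]. In a fixed undirected network the loss is $O(\delta)$ [4].

For directed networks, versions of the question are tied to zero-error capacity [5], to the tightness of Yeung's outer bound [6], [10], and to strong converses [7]. Negligible cooperation can increase the *maximal-error* capacity of networks containing a multiple access channel [8], and so can one bit [9]. Langberg and Effros [9] leave open the case of bit pipes.

We borrow several ideas.

- Our tests for functional dependence follow Chan and Grant [11] and Dougherty and Zeger [12].
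- Kaced and Romashchenko [13] used the one-bit effect of the solvability of quadratics in their study of information inequalities.
- Yashfe [14] recovers a group from an almost entropic configuration. We recover a ring, using von Neumann's coordinatization [18], [19].
- Appendix C uses entropic sumset calculus [20] and the ratio-set argument of Bourgain, Katz and Tao [21].
- Appendix D enlarges an exact substructure while correcting its errors, as Kitaev [22] does for approximate $C^*$-algebras. Our correction step follows Blum, Luby and Rubinfeld [23].
- Braverman, Garg and Schvartzman [15] amplify gaps between coding and routing by substituting networks into one another. We need a converse against all codes, and obtain it in the spirit of network equivalence [16].

## V. Results

We begin with the elementary upper bound. We then give the two ingredients of the main result, which is stated in Section V-D.

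### A. A Bound from Time Sharing

Suppose $\mathbf R\in\mathcal R(\mathcal N)$ and an edge of capacity $\delta$ is deleted. Each session alone still has a flow of value $(R_s-\delta)^+$. By time sharing, $(\mathbf R-\delta\mathbf 1)^+/k$ lies in the new capacity region. A zero-rate edge is therefore worth a factor of at most $k$.

### B. A Network in Which One Bit Matters

We describe a network $\mathcal N_0$ together with a *reference code* over $\mathbb F_{2^n}$. There are twelve *main sources*:
$$x,\ y,\ w_1,\ w_2,\qquad Z=(z_1,\dots,z_4),\qquad Z'=(z'_1,\dots,z'_4).$$
Fix $c_1$ of trace 1, put $c=c_1\operatorname{Tr}(xy)$, and choose $t=t(x,y)$ with
$$t^2+t=xy+c .$$

A *variable* is a source or the symbol on a designated edge. A source is held by its source node, and any other variable by the head of its edge. A node *reads* a variable through an edge from the node that holds it. The tail of a designated edge reads the *parents* of its variable and nothing else. We name variables by their reference values.

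1. The variables $z_i''=z_i+z_i'$ form $Z''$. The parents of $z''_i$ are $z_i,z_i'$.

2. The *sums* are $w_1+rw_2$ for $r\in\{1,x,y,t\}$, $w_1+r$ for $r\in\{x,y,x^2\}$, and $x^2+y^2$. The parents of a sum are the main sources on which it depends.

3. The *coefficients* are of three kinds.
   - The coefficients $0,1,c$ have no *argument*.
   - The coefficients $x,x^2,y,y^2,w_1,w_2,xy,t,t^2,t^2+t,xw_2,yw_2,tw_2$ have as argument the main sources on which they depend.
   - Each sum is a coefficient, whose argument is the variable carrying it.

   The *forms* are $z_1,\dots,z_4$, $z_1+z_4$ and, for each coefficient $r$,
   $$r_{12}=z_1+rz_2,\quad r_{13}=z_1+rz_3,\quad r_{32}=z_3+rz_2,\quad r_+=z_1+rz_2+z_3 .$$
   Each form gives three variables, namely its values at $Z$, $Z'$ and $Z''$. The parents are that quadruple and the argument of the coefficient.

4. Let $(u,v,\alpha,\beta)$ be $(w_1,w_2,w_1,w_2)$ or $(x,y,x^2,y^2)$, and let $\sigma$ be the sum $\alpha+\beta$. In each case add the following variables, with parents $u,v,Z$:
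   $$a=\alpha+z_2,\quad b=\beta+z_3,\quad L=z_1+\beta z_2+\alpha z_3,\quad p=z_1+\alpha\beta,\quad p'=z_1+\alpha\sigma .$$

A *test* is a pair $(\nu,G)$ such that, in the reference code and for every $n$, the variable $\nu$ is a function of the set of variables $G$. We impose all tests, in two stages.

First take each non-source variable $\nu$ above, with $G$ ranging over sets of the variables above. For each test add a source $K_{\nu,G}$, and write $K_\nu$ for all these sources. Add the variable
$$e_\nu=\nu+\sum_GK_{\nu,G},$$
with parents $\nu,K_\nu$. The terminal for $K_{\nu,G}$ reads $G$, $e_\nu$ and the rest of $K_\nu$.

Next do the same for each main source $\nu$, now allowing $G$ to contain variables from the first stage. The terminal for $\nu$ itself reads $e_\nu$ and $K_\nu$.

The only nodes unable to run the reference code are those computing forms with coefficient $c$. Hence $\mathcal N_0$ is solvable with one bit of advice, $\operatorname{Tr}(xy)$.

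**Theorem 1.** $\mathbf 1\notin\mathcal R(\mathcal N_0)$.

The proof is in Appendices A–E.

### C. Substituting One Network into Another

A *scheme* on a network consists of independent finite random variables $M_s$ at the source nodes and a finite channel for each edge. The channel takes the whole input of the tail to the variable on the edge. Different channels use independent noise.

The *cost* of an edge is the mutual information between the input and output of its channel. The *value* of session $s$ is the mutual information between $M_s$ and the input of its terminal.

**Lemma 1.** There are probability vectors $\lambda,\mu$ and a number $0<\rho<1$ such that every scheme on $\mathcal N_0$ satisfies
$$\sum_s\lambda_s\,\mathrm{value}(s)\le\rho\sum_e\mu_e\,\mathrm{cost}(e).\tag{1}$$

*Proof.* Let $\mathcal K$ be the closure of the set of pairs $(\mathbf R,\mathbf C)$ such that $\mathbf R$ is achievable on $\mathcal N_0$ with capacities $\mathbf C$. Time sharing and rescaling of the block length show that $\mathcal K$ is a convex cone. By Theorem 1 and rescaling, $(\mathbf 1,\mathbf 1)\notin\mathcal K$.

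Hence some inequality $\lambda\cdot\mathbf R\le\mu\cdot\mathbf C$ holds on $\mathcal K$ and fails at $(\mathbf 1,\mathbf 1)$. Taking $\mathbf R=0$ gives $\mu\ge0$. Sessions can be switched off, so we may replace $\lambda$ by $\lambda^+$. Routing shows that $\mu\neq0$. After normalization, $\lambda\cdot\mathbf R\le\rho\,\mu\cdot\mathbf C$ on $\mathcal K$ with $0<\rho<1$.

Consider a scheme with deterministic channels. Use it many times with independent random codebooks, compress each edge with a typical-set code, and decode by joint typicality. This shows that its values and costs form a point of $\mathcal K$, so (1) holds.

For a general scheme, apply the SFRL to every channel and condition on the auxiliary variables. The resulting schemes are deterministic. On average no value decreases, and each cost increases by at most $\log(\mathrm{cost}+1)+4$. Applying this to many independent copies of the scheme removes the logarithmic terms. ∎

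Let $\mathcal A$ have edges $e_1,\dots,e_m$ in topological order, and let $\mathcal B$ have sessions indexed by $\mathbb Z_k$. We define $\mathcal A[\mathcal B]$ as follows.

- Take a copy $\mathcal A_{\mathbf v}$ of $\mathcal A$ for each $\mathbf v\in\mathbb Z_k^m$.
- Take a copy of $\mathcal B$ for each axis-parallel line in $\mathbb Z_k^m$.
- Replace edge $e_j$ of $\mathcal A_{\mathbf v}$ by session $j+v_1+\dots+v_m$ of the copy of $\mathcal B$ on the line through $\mathbf v$ in direction $j$. That is, delete the edge and identify its ends with the source node and terminal of that session.

The sessions of $\mathcal A[\mathcal B]$ are those of the copies $\mathcal A_{\mathbf v}$. The network is acyclic, since a directed path visits copies of $\mathcal B$ in increasing directions. If $\mathcal A$ and $\mathcal B$ are solvable with finitely many bits of advice, then so is $\mathcal A[\mathcal B]$, by concatenating the advice for all copies.

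**Lemma 2.** A scheme on $\mathcal A[\mathcal B]$ induces a scheme on each copy of $\mathcal A$ and of $\mathcal B$. The cost of an edge of $\mathcal A_{\mathbf v}$ equals the value of the session that replaces it.

*Proof.* The variable on the replaced edge is the input of the corresponding terminal. Only the independence conditions need proof.

Let $S(\mathbf v,j)$ be the set of points that agree with $\mathbf v$ in coordinates $j,\dots,m$. By induction on $j$, the input at the tail of $e_j$ in $\mathcal A_{\mathbf v}$ depends only on sources at points of $S(\mathbf v,j)$ and noise on lines inside $S(\mathbf v,j)$. These sets are disjoint for the $k$ points of a line in direction $j$. Thus each copy of $\mathcal B$ has independent inputs.

Now fix $\mathbf v$. Apart from its own input, the channel replacing $e_j$ depends on the noise in its copy of $\mathcal B$ and on the randomness in the other $k-1$ sets along that line. These collections are disjoint for different $j$, and they exclude the sources of $\mathcal A_{\mathbf v}$. Thus the channels of $\mathcal A_{\mathbf v}$ have independent noise. ∎

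### D. Main Result

**Theorem 2.** There is a constant $\gamma>0$ such that, for infinitely many $k$, the following holds. There are an acyclic network $\mathcal N'$ with unit capacities and $k$ unicast sessions, an integer $B$, and one further edge $e$ that keeps the network acyclic, such that:

1. If $e$ is added and carries $B$ bits per block, then rate $\mathbf 1$ is achieved with zero error at every block length $n\ge B$.
2. Every $\mathbf R\in\mathcal R(\mathcal N')$ satisfies
$$\sum_{s=1}^kR_s\le\frac{k}{(\log k)^\gamma}.$$

*Proof.* Say that a network has *ratio* $r$ if there is a probability vector $\mu$ on its edges such that, in every scheme, the mean value of the sessions is at most $r\sum_e\mu_e\,\mathrm{cost}(e)$.

Let $\mathcal N_0$ have $k_0$ sessions. Let $\mathcal P$ be a path of $k_0$ edges with one session, and put $\mathcal N_1=\mathcal P[\mathcal N_0]$. The edges of each copy of $\mathcal P$ use every session index of $\mathcal N_0$ exactly once. By data processing, the value of that copy is at most the $\lambda$-weighted mean of its edge costs. Sum over the copies, and apply Lemmas 2 and 1. There are equally many copies of $\mathcal P$ and $\mathcal N_0$, so $\mathcal N_1$ has ratio $\rho$.

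Suppose $\mathcal A$ has ratio $r$ and $\mathcal B$ has ratio $r'$. For each $j$, the mean cost of $e_j$ over the copies of $\mathcal A$ is the mean value of all sessions in the copies of $\mathcal B$ in direction $j$. Hence $\mathcal A[\mathcal B]$ has ratio $rr'$.

Define $\mathcal N_{j+1}=\mathcal N_1[\mathcal N_j]$. Then $\mathcal N_j$ has ratio $\rho^j$ and is solvable with some finite number $B$ of bits of advice. If $\mathcal N_1$ has $m$ edges, the numbers of sessions satisfy $k_{j+1}=k_1k_j^{m}$. Thus $\log k_j\le D^j$ for a constant $D$, and $\rho^j\le(\log k_j)^{-\gamma}$ for a constant $\gamma>0$.

A code is a scheme with all costs at most $n$. By Fano's inequality, every vector in $\mathcal R(\mathcal N_j)$ has mean rate at most $\rho^j$.

To form $\mathcal N'$, add two nodes to $\mathcal N_j$. Node $h_1$ has an edge from every source node. Node $h_2$ has an edge to every non-source node of $\mathcal N_j$. Let $e=(h_1,h_2)$. With $e$, these nodes compute and distribute the advice. Without $e$, node $h_1$ has no output and $h_2$ has no input, so $\mathcal R(\mathcal N')=\mathcal R(\mathcal N_j)$. ∎

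Yeung's outer bound [10] consists of the rates for which some point in the closure of the entropic region satisfies the network's independence, encoding, decoding, rate and capacity constraints.

**Corollary 1.** The networks $\mathcal N'$ have mean rate at most $(\log k)^{-\gamma}$, and yet:

1. Adding $e$ with any capacity $\delta>0$ makes $\mathbf 1$ achievable.
2. Without $e$, there are rate-$\mathbf 1$ codes of every block length with success probability at least $2^{-B}$.
3. Yeung's outer bound for $\mathcal N'$ contains $\mathbf 1$.

*Proof.* The first claim is immediate. For the second, fix the advice at its most likely value. For the third, take the code with advice, put constants on the edges at $h_1$ and $h_2$, and divide its entropy vector by $n$. Each constraint is violated by at most $B/n$. The closed entropic region is a cone, so any limit point is as required. ∎

## VI. Conclusion

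A single edge of rate zero can account for all but an arbitrarily small fraction of the sum capacity of an acyclic multiple-unicast network. Consequently, the almost entropic outer bound does not approximate capacity within any constant factor. We have not determined the worst factor for $k$ sessions, which lies between $(\log k)^\gamma$ and $k$ for the values of $k$ constructed here. The proof of Theorem 1 uses compactness and gives no numerical value for $\gamma$.

## Appendix A. Limits of Codes

Suppose Theorem 1 is false. Then $\mathcal N_0$ has codes with block lengths $n_i\to\infty$, a common rate tending to 1, and error tending to 0. Variables now denote the symbols in these codes.

Fix a nonprincipal ultrafilter on the indices $i$. An *internal* set, map, number or random variable is a sequence of such objects, one for each $i$. We use three conventions.

- Entropies and mutual informations are divided by $n_i$.
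- Statements about entropies, probabilities and distances refer to their limits. An internal event is *null* if its probability has limit 0, and *a.s.* means outside a null event.
- The numbers $\eta,\theta,m,j$ do not depend on $i$.

We also use two standard facts. If an internal function has limit 0 at every point of an internal set, then so does its supremum. If countably many internal conditions can be met finitely many at a time, then they can be met together. The second fact is called *saturation*.

**Lemma 3.** For every test $(\nu,G)$, the set $G$ determines $\nu$.

*Proof.* By Fano's inequality, $e_\nu$ carries information 1 about $K_{\nu,G}$, given $G$ and the rest of $K_\nu$. Since $H(e_\nu)\le1$, the pair $(G,K_\nu)$ determines $e_\nu$. As $K_\nu$ is independent of $(\nu,G)$, it suffices to show that $(e_\nu,K_\nu)$ determines $\nu$.

For a main source, its terminal ensures this. Any other $\nu$, together with eleven of the main sources, gives the twelfth in the reference code. The corresponding second-stage test yields $H(e_\nu|K_\nu)\ge1\ge H(\nu)$. Since $e_\nu$ is a function of $(\nu,K_\nu)$, the claim follows. ∎

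A *space* is a set of internal objects with a bounded pseudometric that is internal on each internal finite subset. Points at distance 0 are identified. A *random element* is an internal random variable of finite entropy with values in a space.

A variable $U$ *recovers $V$ within $\theta$* if some internal function of $U$ is at expected distance at most $\theta$ from $V$. For $\theta=0$ we just say *recovers*. At the price of doubling $\theta$, the function may be taken to have values in the range of $V$.

By saturation, among the internal functions of $V$ that recover $V$ there is one of least entropy. Call it $V^*$.

**Lemma 4.**

1. Every $U$ that recovers $V$ determines $V^*$.
2. There is a nondecreasing function $f_V$, tending to 0 at 0, such that $H(V^*|U)\le f_V(\theta)$ whenever $U$ recovers $V$ within $\theta$.
3. Suppose that, conditionally on each value $g$ of $\Gamma$, the element $V$ is recovered by a variable of entropy at most $b(g)$, where $b$ is internal. Then $H(V^*|\Gamma)\le\mathbb Eb(\Gamma)$.

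*Proof.* (1) Apply the SFRL to $(V^*,U)$. For almost all values of $\Xi$ we get a function of $V^*$ that recovers $V$. Its entropy is at most $I(V^*;U)$ on average. Minimality gives $H(V^*)\le I(V^*;U)$.

(2) Otherwise saturation would contradict (1).

(3) For each $j$, every conditional law is recovered within $1/j$ by a function of entropy at most $b(g)+1/j$. Saturation gives one internal choice valid for all $j$. Now use (1). ∎

**Convention.** Inside $H$ and $I$, a random element $V$ stands for $V^*$. By Lemma 4, the result of an internal Lipschitz operation is determined by its arguments.

## Appendix B. The Ring Defined by a Code

By Lemma 3, any two of $Z,Z',Z''$ have mutual information 0 and determine the third. A *congruence* is a triple $(P,P',P'')$ of internal functions of $Z,Z',Z''$ respectively, each determined by the other two. Its three entries have equal entropy, called its *rank*.

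Write $P\le Q$ if $Q$ determines $P$, and use the distance $H(P|Q)+H(Q|P)$. Pairing the entries gives the join $P\vee Q$.

**Lemma 5.** Congruences form a modular lattice whose operations are internal and Lipschitz. The rank of $P\wedge Q$ is $I(P;Q)$.

*Proof.* Put $K=(Q',P'')$. It is determined by $(P,Z')$ and by $(Q,Z'')$, so $I(Z;K|P)=I(Z;K|Q)=0$. Also,
$$I(Z;K)=H(Q')+H(P'')-H(Q',P')=I(P;Q).$$
Apply the SFRL to $(Z,K)$. Then $H(K|\Xi)=I(P;Q)$ and $I(Z;\Xi|K)=0$. Therefore
$$H(K|\Xi,P)\le I(Z;K|P)+I(Z;\Xi|K)=0,$$
and likewise for $Q$. A suitable value of $\Xi$ thus gives a function $M$ of $Z$, of entropy $I(P;Q)$, that both $P$ and $Q$ determine.

Construct $M'$ and $M''$ in the same way. Then $H(M,M',M'')\le I(P,P';Q,Q')=2I(P;Q)$, so this triple is a congruence. It is the meet, since a variable determined by both $P$ and $Q$ has entropy at most $I(P;Q)$. Choosing the best value of $\Xi$ makes the operation internal.

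The rank is now a strictly increasing valuation. This implies modularity and the Lipschitz bounds. ∎

We use von Neumann's theorem in the following form [18], [19]. In a modular lattice with 0, let $a_1,\dots,a_4$ be independent. For $j=2,3,4$, let $c_{1j}$ be a complement of both $a_1$ and $a_j$ in $[0,a_1\vee a_j]$. Put $c_{23}=(c_{12}\vee c_{13})\wedge(a_2\vee a_3)$ and
$$r_{13}=(r\vee c_{23})\wedge(a_1\vee a_3),\quad r_{32}=(r\vee c_{13})\wedge(a_2\vee a_3),\quad r_+=(r\vee a_3)\wedge(a_2\vee c_{13}).$$
Then the complements of $a_2$ in $[0,a_1\vee a_2]$ form an associative ring, with zero $a_1$ and unit $c_{12}$, under
$$r+s=(r_{32}\vee s_+)\wedge(a_1\vee a_2),\qquad rs=(r_{13}\vee s_{32})\wedge(a_1\vee a_2).$$

Condition on $(x,y,w_1,w_2)$, which is independent of $(Z,Z')$. By Lemma 3, the three variables of each form a.s. make up a congruence. The forms $z_i$ and $z_1+z_j$ supply $a_i$ and $c_{1j}$. Let $\mathcal E$ be the resulting ring.

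For each coefficient $r$, the form $r_{12}$ gives a random element $[r]$ of $\mathcal E$ that depends only on the argument of $r$. Here and below we alter random elements on null events so that all their values lie in the stated space.

The tests place the forms $r_{13},r_{32},r_+$ below the lattice expressions of the same names. If $r,s,r+s$ are coefficients, they therefore give $[r+s]\le[r]+[s]$. Both sides have rank 1, so they are equal. Products are treated in the same way. In particular, $\mathcal E$ has characteristic 2.

Write $X,Y,W_1,W_2,T,C$ for $[x],[y],[w_1],[w_2],[t],[c]$. Then a.s.
$$XY=YX,\qquad T^2+T=XY+C.\tag{2}$$
The element $X$ depends only on $x$, and $Y$ only on $y$. Since there is no advice, $C$ is constant.

Each sum is a function of one edge symbol. It therefore has entropy at most 1, also conditionally on almost every $(x,y)$.

**Lemma 6.** $H(W_1)=H(W_2)=H(X^2)=H(Y^2)=1$.

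*Proof.* Use the notation of item 4 in Section V-B, and put $\Gamma=([\alpha]^*,[\beta]^*)$. From the elements that $\Gamma$ recovers, form
$$([\beta]\vee a_3)\wedge([\alpha]_{13}\vee a_2).$$
This congruence has rank $2+2-3=1$. Its first entry $\ell$ is a function of $(Z,\Gamma)$. Given $(u,v)$, both terms of the meet determine $L$, so $\ell$ determines $L$.

Let $N=(\ell,a,b)$. Given $(u,v)$, it determines $z_1,z_2,z_3$, while $H(N|\Gamma)\le3$. Hence $I(N;u,v|\Gamma)=0$. The sources $u,v$ are independent given $\Gamma$, so $I(u;v|N,\Gamma)=0$.

The variable $\beta_{12}$ is determined by $(\ell,z_3,u,v)$. Here $u$ can be replaced by $\Gamma$, because $\beta_{12},\ell,z_3$ are functions of $(Z,v,\Gamma)$. The reference identities $z_3=b+\beta$ and $p=\beta_{12}+\beta a$ now show that $(N,\Gamma,v)$ determines $p$. Symmetrically, using $\alpha_{13}$, so does $(N,\Gamma,u)$. Therefore $(N,\Gamma)$ determines $p$.

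In the same way, the reference identities
$$\sigma_{12}=L+\alpha(z_2+z_3),\qquad z_2+z_3=a+b+\sigma,\qquad p'=\sigma_{12}+\sigma a$$
show that $(N,\Gamma,\sigma)$ determines $p'$.

In the reference code $p+p'=\alpha^2$, and squaring is injective. Thus $(N,\Gamma,\sigma)$ determines $u$, and then $v$. Since $I(N;u,v|\Gamma)=0$, the pair $(\Gamma,\sigma)$ already determines $(u,v)$.

Finally, $[\sigma]=[\alpha]+[\beta]$, so $\sigma$ and either entry of $\Gamma$ determine the other entry. Each entry therefore has entropy at least $H(u,v)-H(\sigma)\ge1$. ∎

## Appendix C. Closing the Ring

### 1. Tame elements

Consider a space that is a ring of characteristic 2 with internal Lipschitz operations. Primes now denote independent copies. A *reference element* is a random element $W$ with $H(W)=H(W+W'+W'')=1$.

In $\mathcal E$, the element $W_1$ is one. This follows by taking $U=W_2$ in the submodularity inequality
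$$H(U+V_1+V_2)\le H(U+V_1)+H(U+V_2)-H(U)$$
for independent elements, and iterating.

Call $V$ *tame* if $H(V+W)=1$ for an independent $W$. Equivalently, $I(V;V+W)=0$. Call $V$ *generic* if it is tame and $H(V)=1$.

**Lemma 7.**

1. A sum of two tame elements is tame, whatever their joint law.
2. Let $U$ be generic, $V$ tame, and $\Phi$ an internal Lipschitz additive map. Then $H(\Phi(V))\le H(\Phi(U))$, and $\Phi(V)$ is tame if $\Phi(U)$ is.

*Proof.* (1) The triple $(V_1+W',\,V_2+W'',\,W+W'+W'')$ has entropy at most 3 and determines $V_1+V_2+W$. Given $(V_1,V_2,W)$, it still has entropy 2. Thus $H(V_1+V_2+W)\le1$.

(2) Take $U$ and $V$ independent. By (1), $I(V;V+U)=0$. Hence $H(\Phi(V))\le H(\Phi(V+U))=H(\Phi(U))$. The same holds with an independent $W$ added to each term. ∎

Let $\mathcal E_0$ be the set of $\lambda$ for which $\lambda W$ is tame, and put $\|\lambda\|=H(\lambda W)$. By Lemma 7, any generic element may replace $W$ in the product $\lambda W$. Also, $\mathcal E_0$ is a subring, $\|\cdot\|$ is subadditive, and $\|\lambda\mu\|\le\min(\|\lambda\|,\|\mu\|)$.

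**Lemma 8.** The function $\|\cdot\|$ is internal on internal subsets of $\mathcal E_0$. Suppose $\Lambda$ is a function of $\Gamma$ with values in $\mathcal E_0$, and $V$ is tame. Then, for any joint law,
$$H(\Lambda V|\Gamma)\le\mathbb E\|\Lambda\| .$$

*Proof.* Let $U$ recover a tame $V$ within $\theta$ by an estimate $\hat V$. With $W$ independent, put $S=(V+W)^*$, and regard $\Sigma=\hat V+W$ as an ordinary variable. Then $H(V|U)\le H(S|\Sigma)$.

Redraw $\Sigma$ from its conditional law given $S$, obtaining $\tilde\Sigma$. Since $I(V;S,\tilde\Sigma)=0$,
$$H(S|\Sigma)=H(S|\tilde\Sigma,V)=H(W|\tilde\Sigma,V)\le f_W(O(\theta)).$$
So, uniformly in $\lambda$, the number $\|\lambda\|$ is within $f_W(O(\theta))$ of the least entropy needed to recover $\lambda W$ within $\theta$. With estimates restricted to the range of $\lambda W$, that quantity is internal. Saturation proves the first claim.

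For the second claim, tameness gives $I(\Gamma,V;V+W)=0$. By Lemma 4(3),
$$H(\Lambda V|\Gamma)\le H(\Lambda(V+W)|\Gamma)=H(\Lambda(V+W)|\Gamma,V)\le\mathbb E\|\Lambda\|.\qquad∎$$

### 2. A commutative quotient

Return to $\mathcal E$. The bounds on the sums and Lemma 6 show that $W_2,X,Y,X^2$ are generic. They also show that $X,Y,T$ lie in $\mathcal E_0$ a.s. By (2), $C\in\mathcal E_0$.

Let $\mathcal Q$ be the quotient of $\mathcal E_0$ by the ideal $\{\lambda:\|\lambda\|=0\}$, with distance $\|\lambda+\mu\|$. A bar denotes the image in $\mathcal Q$.

**Lemma 9.** Every tame $V$ with values in $\mathcal E_0$ satisfies $H(\bar V)=H(V)$. The ring $\mathcal Q$ is commutative, and $\|\lambda^2\|=\|\lambda\|$.

*Proof.* Draw $\tilde x$ as a conditionally independent copy of $x$ given $\bar X^*$. Independently, draw $\tilde y$ from $y$ in the same way. Put
$$D=X+\tilde X,\qquad E=Y+\tilde Y,\qquad U=D+E.$$
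These elements are tame and a.s. have norm 0.

We have $I(x,\tilde x;D+Y)=0$. Moreover, $D+Y$ determines $\bar Y^*$, from which $\tilde y$ is drawn. Hence $I(x,\tilde x;U)=0$.

By (2), both $X$ and $\tilde X$ commute with $E$. Thus $DU=UD$. By Lemma 8, this product is determined by $D$ and also by $U$. So $H(DU)\le I(D;U)=0$. Likewise $H(DE)=0$, and therefore $H(D^2)=0$.

The commutator $[X,D]=[X,U]$ is determined by $(x,\tilde x)$ and by $(x,U)$, hence by $x$. It follows that $x$ determines
$$\tilde X^2=X^2+[X,D]+D^2 .$$
By Lemma 6, $x$ determines $\tilde x$. Thus $H(x|\bar X)=H(\tilde x|x)=0$, and $H(\bar X)=1$. For tame $V$ and an independent copy $X'$,
$$H(V|\bar V)\le H(V+X')-H(\bar V+\bar X')=0 .$$

From now on we work in $\mathcal Q$, drop the bars, and use $X$ as reference element. The norm is unchanged, and $Y$ and $X^2$ are still generic.

Suppose $\lambda$ commutes a.s. with a generic $U$. For any $\mu$, Lemma 7(2) with $\Phi=[\lambda,\cdot\,]$ gives
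$$\|[\lambda,\mu]\|=H([\lambda,\mu U])=0 .$$
So $\lambda$ is central. Taking $U=Y$ shows that $X$ is a.s. central. Taking $U=X$ then shows that every $\lambda$ is central.

Squaring is now additive. For tame $V$ independent of $X$,
$$H(V|V^2)\le H(V+X)-H(V^2+X^2)=0 .$$
With $V=\lambda X'$, this gives $\|\lambda\|=H(\lambda^2X^2)=\|\lambda^2\|$. ∎

### 3. Adjoining inverses

For finite $S\subset\mathcal Q$, put $g(S)=H(SX)$, where $SX=(sX)_{s\in S}$. We claim that
$$g(S\cup\{r\})=g(S)+\|r\|-g(rS).\tag{3}$$
The inequality $\le$ holds because both $SX$ and $rX$ determine $rSX$.

For the reverse, let $U=X+rX'$. Given $rX$, it determines $r^2X'$, then $rX'$ by Lemma 9, and then $X$. Hence $H(U|rX)\ge\|r\|+(1-\|r\|)=1$, so $I(U;rX)=0$. Consequently
$$g(S)-g(rS)=I(SX;SU)\le I(rX;U)+H(SX|rX)=g(S\cup\{r\})-\|r\| .$$

Given $r_1,\dots,r_m$, write $r_K=\prod_{j\in K}r_j$. Define weights $\pi(K)$ by $\sum_{K'\supseteq K}\pi(K')=\|r_K\|$. The norm of a monomial depends only on which $r_j$ occur in it. Thus (3) and inclusion–exclusion give, with $S=\{r_j:j\notin K\}$,
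$$\pi(K)=g(S\cup\{r_K\})-g(S)=\|r_K\|-g(r_KS)\ge0 .$$
If no prime ideal contains $S$ and omits $r_K$, then a power of $r_K$ lies in the ideal generated by $r_KS$. In that case $\pi(K)=0$.

The weights are consistent for different tuples. They therefore define a finitely additive probability on the prime ideals of $\mathcal Q$, under which $r$ is nonzero with probability $\|r\|$.

View $\mathcal Q$ as a ring of functions on its primes, with values in the residue fields. Close it under the ring operations and pointwise inversion, with $0^{-1}=0$. Identify functions that agree with probability 1, and call the result $\mathcal H$. Let $|\lambda|$ be the measure of the *support* $\lambda\lambda^{-1}$.

The zero set of a fixed expression is a fixed Boolean combination of zero sets of polynomials in its arguments. So $|\cdot|$ is internal for each expression, by Lemma 8. Random elements of $\mathcal H$ are fixed expressions in random elements of $\mathcal Q$.

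**Lemma 10.** For every $\lambda\in\mathcal H$, the element $\lambda X$ is tame and $H(\lambda X)=|\lambda|$.

*Proof.* The $\lambda$ with $\lambda X$ tame form a subring containing $\mathcal Q$. Let $r$ belong to it, and let $e$ be its support. Both $X$ and $X+rX'$ determine $(1-e)X$, so
$$H((1-e)X)\le I(X;X+rX')=1-H(rX).\tag{4}$$
The element $X+r^{-1}X'$ is determined by $(1-e)X$ and $r(rX+X')$. The latter has entropy at most $H(rX)$, by Lemma 7. Hence $r^{-1}X$ is tame, and the subring is all of $\mathcal H$.

By (4), $I(eX;(1-e)X)=0$ for every idempotent $e$. So $e\mapsto H(eX)$ is a finitely additive measure. It agrees with $|\cdot|$ on supports of elements of $\mathcal Q$, and hence on all idempotents. Finally, $\lambda X$ and $\lambda\lambda^{-1}X$ determine each other. ∎

### 4. A finite closed structure

A *measured ring* is a commutative von Neumann regular ring of characteristic 2 with a strictly positive, finitely additive probability on its idempotents. Such a ring consists of field-valued functions, so we may argue pointwise. Its distance is $|a+b|$, the measure of the support of $a+b$.

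A measured ring is *hyperfinite* if it is an internal finite set, with internal operations and internal $|\cdot|$, taken modulo distance 0.

**Proposition 1.** There is a hyperfinite measured ring with random elements $X,Y,T$ and a constant $C$ such that:

- (a) $X$ is a function of $x$, $Y$ is a function of $y$, and $T^2+T=XY+C$ a.s.
- (b) Every variable that recovers $X$, or recovers $Y$, has entropy at least 1.
- (c) Every internal random variable $\Lambda$ in the ring is recovered by some $U$ with $I(\Lambda;U)\le1$.

In (c) and in the proof, $\Lambda$ is treated as an ordinary variable.

*Proof.* Let $\Lambda$ take values in $\mathcal H$. Draw copies $x_1,x_2$ of $x$, independent of each other and of $\Lambda$. Let $(x_3,x_4)$ be a conditionally independent copy of $(x_1,x_2)$ given $\Lambda$ and $(X_1+\Lambda X_2)^*$. Then a.s.
$$X_1+X_3=\Lambda(X_2+X_4).\tag{5}$$
By Lemmas 10 and 4(3), $H(x_1,\dots,x_4|\Lambda)\ge3$. By (5), the other variables determine $x_3$. Hence
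$$H(x_1,x_2,x_4|\Lambda)=3.\tag{6}$$

Repeat this in rounds, independently given $\Lambda$. Let $\Pi_j$ record the draws of the first $j$ rounds. Let $e_j$ be the idempotent on which all $j$ values of $X_2+X_4$ vanish, and put $\epsilon_j=\mathbb E|e_j|$. Off $e_j$, equation (5) gives $\Lambda$ as a fixed expression $\Theta_j$ in $4j$ values of $X$.

In round $j+1$, equation (6) and Lemma 8 give
$$H\bigl(X_4\mid\Pi_j,\,x_2,\,(1-e_j)X_4\bigr)\ge1-(1-\epsilon_j)=\epsilon_j .$$
On the other hand, $e_jX_2+(1-e_j)X_4$ is at expected distance $\epsilon_j-\epsilon_{j+1}$ from $X_4$. So $\epsilon_j\le f_X(\epsilon_j-\epsilon_{j+1})$. Some $j<m$ has $\epsilon_j-\epsilon_{j+1}\le1/m$, and therefore
$$\epsilon_m\le\eta_m:=f_X(1/m).$$

Also by (6), the new draws $x_1,x_2,x_4$ give no information about $\Lambda$ beyond $\Pi_j$. Given them and $\Pi_j$, the element $X_3$ is known off $e_j-e_{j+1}$. By Lemma 8, it adds at most $\epsilon_j-\epsilon_{j+1}$. Summing gives $I(\Lambda;\Pi_m)\le1$.

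Let $H_m$ be the internal set of $4m$-tuples of values of $X$, each representing an element through $\Theta_m$. Taking $\Lambda$ constant shows that every element of $\mathcal H$ is within $\eta_m$ of $H_m$. Round the operations and $X,Y,T,C$ to $H_m$.

The axioms of a measured ring, the Lipschitz bounds and (a) then hold with error $O(\eta_m)$. A variable that recovers $X$ within $\theta$ has entropy at least $1-f_X(\theta+O(\eta_m))$, and similarly for $Y$. Property (c) holds with recovery within $O(\eta_m)$. Since $\eta_m\to0$, saturation gives the proposition. ∎

## Appendix D. Approximate Products of Fields

This appendix does not involve the network.

**Theorem 3.** Every hyperfinite measured ring is internally isomorphic to a product $\prod_{\omega\in\Omega}\mathbb F_{2^{d_\omega}}$ taken modulo null sets. Here $\Omega$ is an internal finite set with an internal probability $p$, and $|a|=p\{\omega:a_\omega\ne0\}$.

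Write $\mathsf H$ for the underlying internal finite set. By saturation, a uniformly Cauchy sequence of internal maps into the ring has an internal limit. In particular, a family of idempotents closed under finite unions has a supremum, whose measure is the supremum of their measures.

**Lemma 11.** Let $\varphi$ be an internal map from an internal finite $\mathbb F_2$-space into the ring. If $|\varphi(a)+\varphi(b)+\varphi(a+b)|\le\eta$ for all $a,b$, then $\varphi$ is uniformly within $O(\eta)$ of an internal additive map.

*Proof.* Say that $(a,b)$ *fails* at a point if $\varphi(a)+\varphi(b)\ne\varphi(a+b)$ there. Draw $s_1,\dots,s_m$ independently and uniformly. Let $f_{a,b}$ be the fraction of the pairs $(a+s_i,b+s_j)$ that fail, as a function of the point. Two such pairs with four distinct indices are independent and uniform, whatever their shifts. Expanding the square therefore gives
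$$\mathbb E\int(f_{a,b}-f_{0,0})^2=O(1/m).$$

Define votes $v_i(a)=\varphi(a+s_i)+\varphi(s_i)$. Let $\psi(a)$ be their strict majority value at points where one exists and $f_{0,0}\le0.01$, and 0 elsewhere. Markov's inequality gives $|\psi(a)+\varphi(a)|\le102\eta$.

Fix $a,b$. Outside a set of expected measure $O(1/m)$, each point with $f_{0,0}\le0.01$ has $f_{a',b'}\le0.02$ for all $a',b'$ in the span of $a,b$. At such a point, $v_i(a')=v_j(a')$ unless $(a'+s_i,s_j)$ or $(s_i,a'+s_j)$ fails. So each majority contains at least 96% of the votes.

Choose $i,j$ such that $v_i(a)$, $v_j(b)$ and $v_i(a+b)$ are majority values, and neither $(a+s_i,b+s_j)$ nor $(a+b+s_i,s_j)$ fails. Then $v_i(a)+v_j(b)=v_i(a+b)$. Hence, for some sample, the additivity error of $\psi$ averaged over $a,b$ is $\epsilon=O(1/m)$.

Put $\psi_r(a)=\psi(a+r)+\psi(r)$. As for the votes, $\mathbb E_{r,r'}|\psi_r(a)+\psi_{r'}(a)|\le2\epsilon$. Choose $\psi'(a)$ among the $\psi_r(a)$ at average distance at most $2\epsilon$ from them. Since $\psi_r(a+b)=\psi_{b+r}(a)+\psi_r(b)$, the map $\psi'$ has additivity error at most $6\epsilon$ at every pair. It is within $O(\eta)$ of $\varphi$. Let $m\to\infty$ and apply saturation. ∎

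**Lemma 12.** An additive or bi-additive map from $\mathbb F_2$-spaces into the ring, all of whose values have support of measure at most $\eta$, vanishes off one idempotent of measure at most $4\eta$.

*Proof.* Restrict to finite subspaces. At any point where the map is not identically zero, it is nonzero for at least a quarter of the arguments. So the union of the supports has measure at most $4\eta$. Take the supremum over finite subspaces. ∎

**Lemma 13.** In an internal set with an internal distance, let $\mathcal C$ be the zero set of an internal function $\Delta\ge0$. If every $a$ is within $O(\Delta(a))$ of $\mathcal C$, then some internal subset of $\mathcal C$ represents every member of $\mathcal C$ up to distance 0.

*Proof.* For each $j$, every $a$ is within $O(\Delta(a))+1/j$ of the set $\{\Delta\le1/j\}$. By saturation this also holds for an internal integer $J$ tending to infinity. Take $\{\Delta\le1/J\}$. ∎

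In this situation we simply say that $\mathcal C$ is internal.

**Lemma 14.** Let $\mathcal T$ be an internal finite family whose members $a$ have positive random *levels* $L_a$. Suppose every tuple of a fixed length has an internal joint law of levels. Suppose these laws are consistent, up to null events and factors tending to 1.

Let $\kappa\ge0$ be internal. Assume that for all $a,b$ there is a member $c$ such that $L_c\ge\max(L_a,L_b)$ a.s., and $L_c\ge2\max(L_a,L_b)$ with probability at least $\kappa(a,b)$. Then $\kappa(a,b)=0$ for some $a,b$.

*Proof.* The game with payoff $\mathbb E[L_a/(L_a+L_b)]$ is symmetric and constant-sum. By the minimax theorem, some mixed strategy holds every opponent to payoff $1/2$.

Draw three members independently from this strategy, with levels $L_1,L_2,L_3$. Let $L$ be the level of the member supplied for the first two. Exchangeability gives $\mathbb E[L_1/(L_1+L_3)]=1/2$. So the nonnegative quantity
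$$G=\frac L{L+L_3}-\frac{L_1}{L_1+L_3}=\frac{L-L_1}{L+L_3}\cdot\frac{L_3}{L_1+L_3}$$
has mean 0. It is at least $1/18$ whenever $L\ge2L_1$ and $L_1/2\le L_3\le2L$.

Thus the event $\{L_1\le L_3\le L_2,\ L_2\ge2L_1\}$ is null. By exchangeability, the three levels are a.s. within a factor 2 of one another. The event $\{L\ge2\max(L_1,L_2)\}$ is then null as well, so $\mathbb E\kappa=0$. ∎

### Proof of Theorem 3

**Step 1: labelings.** A *labeling* $\alpha$ assigns an element $[\alpha\in S]$ to each subset $S$ of an internal finite label set. The assignment is internal, and it turns symmetric differences into sums and intersections into products. Its *domain* is the image of the whole label set. Multiplying by an idempotent $e$ gives the *restriction* $e\alpha$. We use the uniform distance between labelings.

A map that satisfies these rules with error $\eta$ is within $O(\eta)$ of a labeling. Indeed, Lemma 11 makes it additive. Its multiplicative error is then bi-additive, and Lemma 12 removes that error by a restriction. By Lemma 13, the labelings form an internal family.

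Let $\alpha$ have domain 1 and $\beta$ have domain $e$. A *joint* of $\alpha$ and $\beta$ is a labeling on the product label set with marginals $e\alpha$ and $\beta$. Call $\alpha$ *joinable* if it has exactly one joint with every labeling.

A labeling with domain 1 and at most two labels is joinable. The joint of two joinable labelings is also joinable. To see this, join them to $\beta$ one after the other, and use uniqueness at each step.

**Step 2: the joinable labelings are internal.** Let $\mathrm{err}(\gamma)$ be the larger distance of the marginals of $\gamma$ from $e\alpha$ and $\beta$. Let $\Delta(\alpha)$ be the larger of
$$\sup_\beta\inf_\gamma\mathrm{err}(\gamma)\qquad\text{and}\qquad\sup_{\beta,\gamma,\gamma'}\bigl[\mathrm{dist}(\gamma,\gamma')-8\,\mathrm{err}(\gamma)-8\,\mathrm{err}(\gamma')\bigr]^+ .$$
By Lemma 12, the marginals of $\gamma$ are exactly right off an idempotent of measure at most $8\,\mathrm{err}(\gamma)$. Hence $\Delta(\alpha)=0$ for joinable $\alpha$.

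Conversely, suppose $\Delta(\alpha)\le\eta$. Consider two kinds of idempotents $e$.

- Some $\beta$ with domain $e$ has no nonzero restriction that admits a joint with $\alpha$.
- Some $\beta$ with domain $e$ has two joints $\gamma,\gamma'$ with $[\gamma\in S]+[\gamma'\in S]=e$ for some $S$.

Each kind is closed under restriction. Each is also closed under disjoint unions, by taking disjoint unions of label sets. Their members have measure at most $8\eta$ and $\eta$, respectively. So the complement $e_0$ of the two suprema has measure at least $1-9\eta$.

Let $\beta$ have domain inside $e_0$. Exhaust its domain by a disjoint sequence of idempotents on which it has a joint, and sum those joints. What remains is of the first kind, and is therefore zero. The joint is unique, since two different joints would give a nonzero idempotent of the second kind.

Making $\alpha$ constant off $e_0$ thus gives a joinable labeling within $9\eta$ of $\alpha$. Lemma 13 applies.

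**Step 3: coordinates.** Kalton and Roberts [24] proved that a function on a finite algebra of sets that vanishes at $\emptyset$ and is additive on disjoint pairs up to $\epsilon$ is uniformly within $45\epsilon$ of a signed measure. Hence each labeling $\alpha$ with domain 1 has an internal *law* $p_\alpha$, with $p_\alpha(S)=|[\alpha\in S]|$. We may take it to be a strictly positive probability vector. It is unique up to vanishing total variation.

Put $M=n_i|\mathsf H|$. Labels of mass below $1/M$ have null total mass. Otherwise, let their total mass be $\epsilon>0$, and take two independent uniform subsets of them. These have the same image in $\mathsf H$ with probability at least $1/|\mathsf H|$. By Chebyshev's inequality, their symmetric difference has mass at most $\epsilon/4$ with probability only $O(1/(\epsilon M))$. This is a contradiction.

So we may take all label sets to be $\{1,\dots,M\}$, and the joinable labelings form an internal finite family. Give $\alpha$ the level $1/p_\alpha(\omega)$ at label $\omega$. Unique joints supply the joint laws required by Lemma 14.

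Given $\alpha,\alpha'$, let $e$ be an idempotent farthest from the range of their joint, at distance $\kappa$. Let $\gamma$ be the joint of $\alpha$, $\alpha'$ and the two-valued labeling defined by $e$. Its level is at least both of theirs. It is at least twice as large whenever $e$ takes its less likely value given the other two labels. That event has probability $\kappa$.

By Lemma 14, some labeling has every idempotent in its range. Let $\Omega$ be its label set and $p$ its law. Idempotents are now the internal subsets of $\Omega$ modulo null sets.

**Step 4: addition.** Call an internal vector $d=(d_\omega)$ of nonnegative integers *realizable* if there is an internal additive map $\varphi$ from $V=\prod_\omega\mathbb F_2^{d_\omega}$ into the ring that preserves supports. Counting constant vectors shows that $d_\omega\le\log|\mathsf H|$ off a null set. We may therefore impose this bound everywhere.

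Suppose $\varphi$ has these two properties only up to error $\eta$. Lemma 11 makes it additive. By Lemma 12, after discarding measure $O(\eta)$, it satisfies $\varphi(1_Sv)=1_S\varphi(v)$ for all $S$ and $v$. The supports of its kernel elements are closed under unions and have measure $O(\eta)$. Discard their supremum as well. Setting $d=0$ on the discarded set gives a realizable vector. By Lemma 13, the realizable vectors form an internal finite family.

Give $d$ the level $2^{d_\omega}$, with $\omega\sim p$. The pointwise maximum of two realizable vectors is realizable, by using each map where its dimension is larger. Take a map $\varphi$ for this maximum, and an element $a$ farthest from its image, at distance $\kappa$. Subtract a nearest point of the image, so that $|a|=\kappa$.

No nonzero restriction of $a$ lies in the image, since that would reduce the distance. Hence $(v,S)\mapsto\varphi(v)+1_Sa$, for $S\subseteq\operatorname{supp}a$, realizes one more dimension on a set of measure $\kappa$.

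By Lemma 14, some $\varphi$ is onto. We identify the ring with its domain $V$.

**Step 5: multiplication.** Draw $u,v$ uniformly from $V$, and draw $\omega\sim p$. Let $S$ be a uniform subset containing $\omega$. Redrawing $u,v$ outside $S$ a.s. leaves $(uv)_\omega$ unchanged. Do this once for $S$ and once for $(\Omega\setminus S)\cup\{\omega\}$. All other coordinates have then been redrawn. So a.s. $(uv)_\omega=m_\omega(u_\omega,v_\omega)$ for suitable internal functions $m_\omega$.

The linearity test [23] states that a map between finite $\mathbb F_2$-spaces that is additive on all but a small fraction $\epsilon$ of pairs agrees with a linear map off a fraction $O(\epsilon)$ of points. Apply it first to $m_\omega(\cdot,v_\omega)$. Apply it again to the resulting map from $v_\omega$ to linear maps, using the fact that distinct linear maps differ on at least half of their inputs. We may thus take each $m_\omega$ to be bilinear.

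Both sides of $(uv)_\omega=m_\omega(u_\omega,v_\omega)$ are bi-additive, and every vector is a sum of two uniform vectors. So the identity holds off a null set for every $u,v$.

Finally, suppose that on a non-null set $m_\omega$ violated a ring axiom or commutativity, or had zero divisors. Choosing witnesses coordinate by coordinate would contradict the same axiom in the ring, or the identity $\operatorname{supp}(uv)=\operatorname{supp}u\cap\operatorname{supp}v$. Hence almost every coordinate is a finite field. ∎

## Appendix E. Proof of Theorem 1

Apply Theorem 3 to the ring of Proposition 1. In this appendix entropies are in bits, and $n=n_i$.

Let $\Lambda$ be uniform on the product. By (c), some $U$ with $I(\Lambda;U)\le(1+o(1))n$ recovers it. Outside a null set, each coordinate is then recovered with error probability $o(1)$, uniformly. Call the remaining set $\Omega'$. The coordinates of $\Lambda$ are independent, and $d_\omega\ge1$. Fano's inequality therefore gives
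$$\sum_{\omega\in\Omega'}d_\omega\le(1+o(1))n.\tag{7}$$

By (a), after removing another null set, every $\omega\in\Omega'$ satisfies
$$\Pr\bigl[\operatorname{Tr}(X_\omega Y_\omega)=\operatorname{Tr}(C_\omega)\bigr]=1-o(1).\tag{8}$$
Here $C_\omega$ is constant, and $X_\omega,Y_\omega$ are exactly independent.

We claim that (8) forces $H(X_\omega)+H(Y_\omega)\le(2-\kappa_0)d_\omega$ for an absolute constant $\kappa_0>0$. Write $d=d_\omega$. For a law $P$ on $\mathbb F_{2^d}$, put $r_a=2^dP(a)$. Then
$$d-H(P)=2^{-d}\sum_a\bigl(r_a\log r_a-(r_a-1)\log\mathrm e\bigr).$$
Every term is nonnegative. Terms with $r_a\ge2^{d/8}$ are at least $c_0dr_a$, for an absolute $c_0>0$.

If the claim failed, such values would have mass at most $\kappa_0/c_0$ under each of the two laws. The rest of each law has squared Euclidean norm at most $2^{-7d/8}$. The Hadamard matrix $((-1)^{\operatorname{Tr}(ab)})_{a,b}$ has operator norm $2^{d/2}$. As in Lindsey's lemma,
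$$\bigl|\mathbb E(-1)^{\operatorname{Tr}(X_\omega Y_\omega)}\bigr|\le2^{-3d/8}+2\kappa_0/c_0<0.9$$
for small $\kappa_0$. This contradicts (8) and proves the claim.

The restrictions of $X$ and $Y$ to $\Omega'$ recover $X$ and $Y$. By (b), the claim and (7),
$$(2-o(1))n\le\sum_{\omega\in\Omega'}\bigl(H(X_\omega)+H(Y_\omega)\bigr)\le(2-\kappa_0+o(1))n .$$
This contradiction proves Theorem 1. ∎
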